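# A Stronger Training Adversary Can Close the Logarithmic Gap in the Sample Complexity of Robust Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard evidence that adversarial robustness needs more data is the Gaussian model of Schmidt et al. (2018). In dimension $d$, under $\ell_\infty$ attacks of radius $\varepsilon$, they placed its sample complexity between the orders $\varepsilon^2\sqrt d/\log d$ and $\varepsilon^2\sqrt d$. We close this gap and find the sharp constant. For class means of norm $\sqrt d$ and noise variance $\sigma^2$, the minimax sample complexity is

$$(1+o(1))\,\frac{\sigma^2\operatorname{artanh}^2\varepsilon}{2\log(d/\sigma^2)} .$$

More precisely, we determine the minimax robust error up to $o(1)$ at every sample size. An optimal learner is adversarial training with a radius that exceeds the test radius by a logarithmic factor. This radius lies in the regime where additional data eventually ruins the classifier. We also obtain the sharp threshold for linear classifiers in the Bernoulli model, and we show that the Gaussian threshold is unchanged when only one example is labeled.

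## 1 Introduction

An accurate classifier can often be fooled by a small change to its input (Szegedy et al., 2014; Goodfellow et al., 2015). The usual defense is adversarial training, which minimizes the loss under the worst allowed perturbation (Madry et al., 2018). The robustness gained on the training set often transfers poorly to new data. This raises the question of how many samples robustness requires.

Schmidt et al. (2018) studied this question for two Gaussian classes with means $\pm\theta$, where $\|\theta\|_2=\sqrt d$ and the noise level $\sigma$ is of order $d^{1/4}$. There, one sample is enough for standard accuracy. For robust accuracy, they showed that $O(\varepsilon^2\sqrt d)$ samples suffice and that, under a Gaussian prior on $\theta$, $\Omega(\varepsilon^2\sqrt d/\log d)$ are needed. Their model has since become a common test case. To our knowledge, the order of its minimax sample complexity has remained undetermined.

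We resolve this problem with an idea that Chen et al. (2020) developed for another purpose. They studied the loss of *standard* accuracy caused by adversarial training. Under the linear loss, adversarial training thresholds each coordinate of the sample mean at the training radius, so the effect of the sample size can be read from Gaussian tails. In their strong adversary regime the radius exceeds the signal. A coordinate then survives only when noise pushes it over the threshold, and more data eventually removes all survivors.

We show that these rare survivors are exactly what a robust learner needs. A coordinate helps against the attack only if its sign is known with enough confidence. When data is scarce, this happens only for unusually large empirical means, and about $\sigma^2$ such coordinates out of $d$, up to logarithmic factors, already give a robust classifier.

### 1.1 Our Contributions

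For the Gaussian model, we give a formula for the minimax robust error over all learners and all means on the sphere (Theorem 1). It holds uniformly in the sample size and the attack radius. It yields the sample complexity with its leading constant and its lower-order terms (Corollary 2). For $\sigma=c\,d^{1/4}$ and fixed $\varepsilon\in(0,1)$, the answer is

$$(1+o(1))\,c^2\operatorname{artanh}^2(\varepsilon)\,\frac{\sqrt d}{\log d}.$$

The main step is an exact inequality showing that the vertices of the cube are the least favorable means for our estimator.

We then describe the window of sample sizes in which a given training radius succeeds (Theorem 3). It follows that the previously proposed estimators lose the full logarithmic factor, so a better analysis of them could not have closed the gap.

For the Bernoulli model, we give a non-asymptotic formula for the minimax error of linear classifiers (Theorem 4) and its sharp threshold (Corollary 5). Finally, we show that all labels but one can be removed in the Gaussian model (Corollary 6).

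## 2 Related Work

**Sample complexity in the Gaussian model.** The closest works are Schmidt et al. (2018) and Bhagoji et al. (2019). Both prove lower bounds by letting the adversary move the two posterior predictive distributions toward each other, and we follow this strategy. Bhagoji et al. use optimal transport to find the exact Bayes error under a Gaussian prior. For $\ell_\infty$ attacks their Bayes rule soft-thresholds the posterior mean, so it has the same form as our estimator, with a smaller threshold. Their guarantee is an average over the prior. We show that this prior is not least favorable and that its Bayes rule loses the logarithmic factor in the worst case.

Dan et al. (2020) point out that these Bayesian analyses leave the minimax problem open. They obtain minimax excess risk rates over a different class, defined by a fixed adversarial signal-to-noise ratio. Those rates do not locate the threshold studied here. Carmon et al. (2019), Uesato et al. (2019) and Zhai et al. (2019) show that most of the required data can be unlabeled, but do not reduce its total amount.

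**Sample size and adversarial training.** From Chen et al. (2020) we take the coordinatewise analysis of a thresholded mean in the strong adversary regime. In the Bernoulli model we also use their Berry–Esseen strip and the sign of a second difference of the normal distribution function. Min et al. (2021) show that more data can raise the standard loss of a robust model. Javanmard and Soltanolkotabi (2022) and Taheri et al. (2020) give precise asymptotics for adversarial training when $n$ is proportional to $d$. Our transition occurs at $n=o(d)$.

**Other relevant work.** Least favorable signals for soft thresholding are classical in estimation (Donoho and Johnstone, 1994). Thresholding is also used to classify with sparse means (Donoho and Jin, 2008). Here the hardest mean is dense, and the sparsity of the classifier comes from the attack. Our least favorable mean argument combines the identity of Stein (1981) with the sign-change method of Karlin (1968).

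## 3 Preliminaries

### 3.1 Notation

We write $v(j)$ for the $j$-th coordinate of $v$ and $B^\infty_x(\varepsilon)$ for the closed $\ell_\infty$ ball of radius $\varepsilon$ around $x$. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. The soft threshold

$$\operatorname{soft}_t(v)=\operatorname{sign}(v)(|v|-t)_+$$

acts coordinatewise. The letter $C$ denotes a universal constant whose value may change. Limits are taken as $d\to\infty$.

### 3.2 Problem Setup

Let $(x,y)\in\mathbb R^d\times\{\pm1\}$ have a distribution indexed by $\theta$. The robust error of a Borel classifier $f$ is

$$\operatorname{err}_\theta(f)=\Pr\big[\exists\, x'\in B^\infty_x(\varepsilon): f(x')\ne y\big].$$

For the linear classifier given by $w\neq0$ we count ties as errors, so that

$$\operatorname{err}_\theta(w)=\Pr[y\langle w,x\rangle\le\varepsilon\|w\|_1].$$

A learner maps $n$ i.i.d. examples to a classifier $\hat f$. It may be randomized, and it knows every parameter except $\theta$. The minimax robust error and the sample complexity are

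$$R_n=\inf_{\hat f}\sup_\theta\mathbb E\operatorname{err}_\theta(\hat f),\qquad n^*(\eta)=\min\{n\ge1:R_n\le\eta\},$$

where $\eta\in(0,1/2)$ is fixed. A constant classifier has robust error $1/2$.

Adversarial training with the linear loss and *training radius* $t$ returns

$$w^t_n=\operatorname*{arg\,min}_{\|w\|_2\le1}\frac1n\sum_{i=1}^n\max_{\tilde x_i\in B^\infty_{x_i}(t)}\big(-y_i\langle w,\tilde x_i\rangle\big)
=\operatorname*{arg\,max}_{\|w\|_2\le1}\big(\langle u,w\rangle-t\|w\|_1\big),$$

where $u=\frac1n\sum_iy_ix_i$. This is the estimator of Chen et al. (2020) with a Euclidean constraint in place of their box constraint. The last objective is at most $\sum_j|w(j)|(|u(j)|-t)_+$, so Cauchy–Schwarz gives

$$w_n^t\ \propto\ \operatorname{soft}_t(u).\tag{1}$$

If $\operatorname{soft}_t(u)=0$, we return a constant classifier.

## 4 Supervised Classification

Three guesses about the Gaussian model are natural.

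- (a) Linear classifiers are as good as arbitrary ones, even when the mean is unknown.
- (b) The logarithm in the known lower bound is an artifact of its proof.
- (c) The training radius should be comparable to the test radius.

We confirm (a) asymptotically and refute (b) and (c).

### 4.1 Gaussian Model

Let $y$ be uniform on $\{\pm1\}$ and $x\mid y\sim\mathcal N(y\theta,\sigma^2I_d)$, where $\theta$ ranges over all vectors with $\|\theta\|_2=\sqrt d$. We fix $\bar\varepsilon<1$ and assume

$$0\le\varepsilon\le\bar\varepsilon,\qquad(\log d)^2\le\sigma=o(\sqrt d).\tag{2}$$

The restriction $\varepsilon<1$ is necessary, since an attack of radius one erases any mean in $\{\pm1\}^d$. Define

$$\lambda=\operatorname{artanh}\varepsilon,\qquad
\Psi(a,\varepsilon)=\mathbb E\big(|\tanh(a+\sqrt aZ)|-\varepsilon\big)_+^2,\qquad
\Gamma_n=\sqrt{\frac d{\sigma^2}\,\Psi\Big(\frac n{\sigma^2},\varepsilon\Big)} .$$

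**Theorem 1** (Gaussian model, **proof in Appendix A**). *Under (2), the following hold uniformly in $n\ge1$ and $\varepsilon$.*

*(a) For every learner, the expected robust error averaged over $\theta\in\{\pm1\}^d$ is at least $\Phi(-\Gamma_n)-o(1)$.*

*(b) Fix $\gamma>0$. If $\Gamma_n\ge\gamma$, then adversarial training with radius $t=\lambda\sigma^2/n$ satisfies*
$$\sup_{\|\theta\|_2=\sqrt d}\mathbb E\operatorname{err}_\theta(w^t_n)\le\Phi(-\Gamma_n)+o(1).$$

*(c) The minimax robust error is $R_n=\Phi(-\Gamma_n)+o(1)$.*

Part (a) applies to nonlinear classifiers and to learners with unlimited computation. The learner in part (b) runs in time $O(nd)$: it soft-thresholds $\sum_iy_ix_i$ at the level $\sigma^2\operatorname{artanh}\varepsilon$. Solving $\Phi(-\Gamma_n)=\eta$ gives the sample complexity.

**Corollary 2** (**Proof in Appendix B**). *Assume (2) and let $K=d\varepsilon^2/\sigma^2$.*

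*(a) With constants depending only on $\eta$ and $\bar\varepsilon$,*
$$n^*(\eta)=\Theta\Big(1+\frac{\sigma^4}d+\frac{\varepsilon^2\sigma^2}{\log(2+K)}\Big).$$

*(b) If $K\to\infty$, then*
$$n^*(\eta)=\left\lceil\frac{\sigma^2\lambda^2}{2L-5\log(2L)+o(1)}\right\rceil,\qquad
L=\log\frac{4d\lambda^2(1-\varepsilon^2)^{3/2}}{\sqrt{2\pi}\,\sigma^2\,[\Phi^{-1}(1-\eta)]^2}.\tag{3}$$

Write $\Lambda=\log(d/\sigma^2)$. For fixed $\varepsilon>0$, (3) gives $n^*\sim\sigma^2\lambda^2/(2\Lambda)$. The leading term does not involve $\eta$, so the minimax error falls from $1/2$ to $0$ within a factor $1+o(1)$ of this sample size. The corresponding training radius is about $2\Lambda/\lambda$, which tends to infinity. The next theorem shows that adversarial training needs such a large radius.

**Theorem 3** (Training radius, **proof in Appendix C**). *Assume (2), fix $\varepsilon,\alpha\in(0,1)$, and let $\theta\in\{\pm1\}^d$. Let $n$ and $t$ depend on $d$.*

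*(a) If $n=o(\sigma^2)$ and $nt\le(1-\alpha)\lambda\sigma^2$, then $\mathbb E\operatorname{err}_\theta(w_n^t)\ge1/2-o(1)$.*

*(b) If $(1+\alpha)\lambda\sigma^2/t\le n\le(1-\alpha)\,2\Lambda\sigma^2/t^2$, then $\mathbb E\operatorname{err}_\theta(w_n^t)\to0$.*

*(c) If $t\to\infty$ and $n\ge(1+\alpha)\,2\Lambda\sigma^2/t^2$, then $\mathbb E\operatorname{err}_\theta(w_n^t)\to1/2$.*

For a large radius, success is therefore confined to the window

$$\lambda\sigma^2/t<n<2\Lambda\sigma^2/t^2.$$

Before the window, the surviving coordinates have unreliable signs. After it, too few coordinates survive. This last stage is the robust-error counterpart of the phenomenon found by Chen et al. (2020). As $t$ grows, the window moves to smaller sample sizes and narrows. It closes at $t=2\Lambda/\lambda$, where both endpoints equal the minimax sample complexity to first order.

Part (a) covers three earlier estimators:

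- the sample mean of Schmidt et al. (2018), with $t=0$;
- the plug-in rule of Dan et al. (2020) for known covariance, with $t=\varepsilon$;
- the Bayes rule for the prior $\mathcal N(0,I_d)$, with $t=\varepsilon(1+\sigma^2/n)$.

The last case uses $\varepsilon<\lambda$. All three need $\Omega(\sigma^2)$ samples in the worst case.

### 4.2 Bernoulli Model

Now let $\theta\in\{\pm1\}^d$ and $\tau\in(0,1)$. Given a uniform label $y$, the coordinates of $x$ are independent. Each equals $y\theta(j)$ with probability $(1+\tau)/2$ and $-y\theta(j)$ otherwise.

Rounding the input undoes any attack with $\varepsilon<1$, so the question in this model concerns linear classifiers. For $\tau$ of order $d^{-1/4}$, Schmidt et al. (2018) proved a lower bound of order $\varepsilon^2d/\log d$. Let $R^{\rm lin}_n$ and $n^*_{\rm lin}$ be the minimax quantities for learners that output some $w\ne0$. With $B_1,B_2,\dots$ independent signs of mean $\tau$, define

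$$\Gamma_n^{\rm Ber}=\sqrt{d\;\mathbb E\Big(\tau\Big|\tanh\Big(\operatorname{artanh}(\tau)\sum_{i=1}^nB_i\Big)\Big|-\varepsilon\Big)_+^2}.$$

**Theorem 4** (Bernoulli model, **proof in Appendix D**). *For all $d,n\ge1$, $\tau\in(0,1)$ and $\varepsilon\in[0,1)$,*
$$\big|R_n^{\rm lin}-\Phi(-\Gamma^{\rm Ber}_n)\big|\le C\sqrt\tau .$$

Thus the whole minimax curve lies in a strip whose height depends on neither $n$ nor $d$.

**Corollary 5** (**Proof in Appendix D**). *Let $\varepsilon=\rho\tau$ with $\rho\in(0,1)$ fixed, and let $(\log d)^2\le1/\tau=o(\sqrt d)$. Then*
$$n^*_{\rm lin}(\eta)=(1+o(1))\frac{\operatorname{artanh}^2\rho}{2\tau^2\log(d\tau^2)}.$$

### 4.3 Discussion

The two thresholds agree when $\sigma$ is identified with $1/\tau$ and the attack is measured relative to the class mean. Both have the same interpretation. In the Gaussian model, the posterior mean of a sign $\theta(j)$ is $\tanh(nu(j)/\sigma^2)$. The coordinate is useful only if this exceeds $\varepsilon$ in absolute value. Roughly $d\exp(-\lambda^2\sigma^2/2n)$ coordinates pass that test, and roughly $\sigma^2$ are needed to overcome the noise in a test point.

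The Gaussian prior cannot give the sharp constant. Under that prior, with $a=n/\sigma^2$, the posterior mean $m$ has i.i.d. $\mathcal N(0,a/(1+a))$ coordinates. The classifier $\operatorname{soft}_\varepsilon(m)$ has posterior robust error at most

$$\Phi\big(-\|\operatorname{soft}_\varepsilon(m)\|_2/\sqrt{\sigma^2+1}\big).$$

If $a=(1+\alpha)\varepsilon^2/(2\Lambda)$, the number of coordinates that exceed $\varepsilon$ by a small constant is much larger than $\sigma^2$, so this error vanishes. The Gaussian prior therefore certifies at most the constant $\varepsilon^2$, whereas the true constant $\operatorname{artanh}^2\varepsilon$ diverges as $\varepsilon$ approaches one.

## 5 Semi-supervised Classification

Carmon et al. (2019) and Uesato et al. (2019) match the order of the supervised upper bound of Schmidt et al. (2018) using mostly unlabeled data. Combining our estimator with a known clustering theorem reaches the optimal sample size with one label.

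**Corollary 6** (**Proof in Appendix E**). *In the Gaussian model, fix $\varepsilon\in(0,1)$ and let $(\log d)^2\le\sigma\le\sqrt d/\log d$. If only one of the $n$ examples is labeled, the minimax sample complexity still satisfies (3).*

## 6 Conclusion

We determined the minimax robust error in the Gaussian model of Schmidt et al. (2018), and for linear classifiers in their Bernoulli model. The logarithm in their lower bounds is real. In the Gaussian model, the optimal sample size is attained by training against an adversary much stronger than the one faced at test time.

Our Gaussian results assume a known isotropic noise level in the range (2) and an attack radius bounded away from one. They do not cover the proportional regime $\sigma^2\asymp d$, where the least favorable mean may be different.

## Appendix A. Proof of Theorem 1

Let $Q_0(x)=\Phi(-x)$, $Q_k(x)=\mathbb E(Z-x)_+^k$ for $k\ge1$, and $Q_{-1}=\varphi$. For $k\ge0$, the function $Q_k$ is positive, continuous and decreasing. It is asymptotic to $k!\,\varphi(x)/x^{k+1}$ as $x\to\infty$ and to $|x|^k$ as $x\to-\infty$. Hence, for $k=0,1,2$,

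$$Q_{k-1}(x)\le C(1+x_+)Q_k(x),\qquad Q_0(x)Q_2(x)\le CQ_1(x)^2\qquad(x\in\mathbb R),\tag{4}$$

$$Q_{k+1}(x)\le CQ_k(x)\qquad(x\ge-1).\tag{5}$$

We first study one coordinate. Given $a>0$, $\ell\ge0$ and $r\in\mathbb R$, let

$$S\sim\mathcal N(ar,a),\qquad W=\operatorname{soft}_\ell(S),\qquad p=p(r)=\Pr[W\ne0],\qquad z=\ell/\sqrt a,\qquad b=\sqrt a\,|r|.$$

Then

$$p=Q_0(z-b)+Q_0(z+b),\qquad \mathbb E|W|^k=a^{k/2}\big[Q_k(z-b)+Q_k(z+b)\big].\tag{6}$$

Define the even functions

$$M(r)=\mathbb E[rW-\varepsilon|W|],\qquad V(r)=\mathbb EW^2.$$

When $r=1$, the densities of $S$ at $s$ and $-s$ have ratio $e^{2s}$. Conditioning on $|S|$ therefore gives

$$M(1)=\mathbb E\big[(\tanh|S|-\varepsilon)\,|W|\big].\tag{7}$$

**Lemma 7.** *The following estimates hold.*

*(a) $\sqrt a\,p\le C(1+z)\mathbb E|W|$, $\ \sqrt a\,\mathbb E|W|\le C(1+z)V(r)$, and $\ pV(r)\le C(\mathbb E|W|)^2$.*

*(b) $ar^2p\le C(1+z)^2\,r\,\mathbb EW$.*

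*(c) If $r=1$ and $a\le1$, then $\mathbb E|W|^{k+1}\le C\sqrt a\,\mathbb E|W|^k$ for $k=1,2$.*

*(d) If $\ell=\lambda$, then $0<M(1)\le(1-\varepsilon^2)V(1)$ and $\Psi(a,\varepsilon)\le V(1)$. If also $a\le1$, then*
$$M(1)=\big(1-\varepsilon^2+O(\sqrt a)\big)V(1),\qquad\Psi(a,\varepsilon)=\big((1-\varepsilon^2)^2+O(\sqrt a)\big)V(1).$$

*Proof.* In (6), the second summand is at most the first. So (a) follows from (4) at $x=z-b$. Part (c) follows from (5), because $z-b\ge-1$.

For (b), regard $p$ as a function $P(b)$. Then $P'(b)\le\varphi(z-b)$. We claim that

$$b\varphi(z-b)\le C(1+z)^2Q_0(z-b).$$

For $b\le z$ this follows from (4). For $b>z$ it holds because $Q_0(z-b)\ge1/2$ and $b\varphi(b-z)\le1+z$. Thus $(bP)'\le C(1+z)^2P$, and so

$$b^2P(b)\le C(1+z)^2\,b\int_0^bP.$$

Since $\frac{d}{dr}\mathbb EW=ap$ and $\mathbb EW=0$ at $r=0$, we have $r\,\mathbb EW=b\int_0^bP$. This proves (b).

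For (d), recall that $\tanh$ is concave on $[0,\infty)$ and $|\tanh''|\le1$. On the event $|S|>\lambda$, the quantity $\tanh|S|-\varepsilon$ is positive and satisfies

$$0\le(1-\varepsilon^2)|W|-(\tanh|S|-\varepsilon)\le W^2/2 .$$

By (7) and the definition of $\Psi$, this gives the first two claims. It also bounds the errors in the two expansions by $\mathbb E|W|^3$, and (c) finishes the proof. ∎

The next lemma reduces the sphere to the cube. It involves no approximation.

**Lemma 8.** *Let $a>0$, $\varepsilon\in[0,1)$, $\ell=\lambda$ and $c=M(1)/V(1)$. There is $\beta\ge0$ such that*
$$G(r):=2M(r)-cV(r)\ \ge\ M(1)+\beta(r^2-1)\qquad\text{for all }r\in\mathbb R .$$

*Proof.* Stein's identity gives $\mathbb E[(S-ar)W]=ap$. Since $SW=W^2+\lambda|W|$, we obtain

$$aM(r)=V(r)+(\lambda-a\varepsilon)\mathbb E|W|-ap.\tag{8}$$

We first check that $ac\le1$. If $a\varepsilon\ge\lambda$, this follows from (8). Otherwise $\varepsilon>0$ and

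$$a<\lambda\coth\lambda\le\cosh^2\lambda=\frac1{1-\varepsilon^2},$$

and it follows from Lemma 7(d).

Set $\beta=G'(1)/2$. For absolutely continuous $h$ of the kinds used here, $\frac d{dr}\mathbb Eh(S)=a\,\mathbb Eh'(S)$. With all expectations taken at $r=1$, this gives

$$\beta=(1-ac)\,\mathbb EW+a\big(p-\varepsilon\,\mathbb E\operatorname{sign}W\big).$$

We have $\mathbb EW=a\int_0^1p(r)\,dr\in[0,a]$ and $0\le\mathbb E\operatorname{sign}W\le p$. In particular $\beta>0$. Note also that $G(1)=M(1)$.

If $\varepsilon=0$, then $W=S$ and $G$ is affine in $r^2$, so the lemma holds with equality. Assume now that $\varepsilon>0$. Then $p<1$, and therefore

$$0<\beta<2a-ca^2.\tag{9}$$

Write $w=\operatorname{soft}_\lambda(s)$ and define the even function

$$k(s)=\Big(\frac2a-c\Big)w^2+2\Big(\frac\lambda a-\varepsilon\Big)|w|-2\cdot\mathbf 1\{|s|>\lambda\}-\frac{\beta s^2}{a^2}+\frac\beta a+\beta-M(1).$$

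By (8) and $\mathbb ES^2=a^2r^2+a$,

$$G(r)-M(1)-\beta(r^2-1)=\mathbb Ek(S)=\sqrt{\tfrac2{\pi a}}\;e^{-ar^2/2}F(r),$$

where

$$F(r)=\int_0^\infty k(s)\cosh(rs)\,e^{-s^2/2a}\,ds .$$

The choice of $\beta$ gives $F(1)=F'(1)=0$. We must show that $F(r)\ge0$ for $r\ge0$.

*The sign pattern of $k$.* The function $k$ decreases on $[0,\lambda]$ and jumps down at $\lambda$. On $(\lambda,\infty)$ it is a quadratic whose leading coefficient is positive by (9). Hence $\{s\ge0:k(s)<0\}$ is a bounded interval. This interval has positive length, because $F(1)=0$ and $k$ is eventually positive. Denote its endpoints by $s_1<s_2$.

*A function with the same sign pattern.* We claim that $h(s)=\cosh(rs)/\cosh s$ is a convex function of the increasing variable $v(s)=s\tanh s$. Indeed, $dh/dv=N(s)/D(s)$, where

$$N(s)=r\sinh(rs)\cosh s-\cosh(rs)\sinh s,\qquad D(s)=\sinh s\cosh s+s .$$

Both $N$ and $D$ vanish at zero, $D'>0$, and

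$$\frac{N'(s)}{D'(s)}=\frac{(r^2-1)\cosh(rs)}{2\cosh s}.$$

This ratio is nondecreasing in $s$, both for $r\ge1$ and for $0\le r\le1$. The ratio $N/D$ is its average over $[0,s]$ with weight $D'$, so $N/D$ is nondecreasing too. This proves the claim.

Let $A+Bv$ be the chord of $h$ through $v(s_1)$ and $v(s_2)$. By convexity, the function

$$\cosh(rs)-A\cosh s-Bs\sinh s$$

is nonpositive on $[s_1,s_2]$ and nonnegative elsewhere on $[0,\infty)$. Its product with $k$ is therefore nonnegative. Integrating gives

$$F(r)=F(r)-AF(1)-BF'(1)\ge0.\qquad∎$$

For the lower bound, define for $m\in[-1,1]$

$$P_m=\tfrac{1+m}2\,\mathcal N(1,\sigma^2)+\tfrac{1-m}2\,\mathcal N(-1,\sigma^2).$$

**Lemma 9.** *As $\sigma\to\infty$, uniformly in $d$ and $v\in[-1,1]^d$, every test between $\bigotimes_jP_{v(j)}$ and $\bigotimes_jP_{-v(j)}$ has average error at least $\Phi(-\|v\|_2/\sigma)-o(1)$.*

*Proof.* It suffices to consider sequences with $\|v\|_2/\sigma\to\gamma\in[0,\infty]$. The case $\gamma=\infty$ is trivial.

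We have $dP_m/dP_0=1+m\tanh(x/\sigma^2)$. Let $\zeta_j=v(j)\tanh(X_j/\sigma^2)$ with $X_j$ i.i.d. from $P_0$. The smallest average error equals

$$\tfrac12\,\mathbb E\min\Big\{\prod_j(1+\zeta_j),\ \prod_j(1-\zeta_j)\Big\}.$$

The $\zeta_j$ are independent and symmetric, with $\sum_j\mathbb E\zeta_j^2\to\gamma^2$ and $\sum_j\mathbb E\zeta_j^4=O(\|v\|_2^2/\sigma^4)\to0$. Hence $\sum_j\zeta_j$ converges in law to $\gamma Z$, while $\sum_j\zeta_j^2\to\gamma^2$ and $\max_j|\zeta_j|\to0$ in probability.

The minimum therefore converges in law to $e^{-\gamma|Z|-\gamma^2/2}$, whose mean is $2\Phi(-\gamma)$. Fatou's lemma completes the proof. ∎

*Proof of Theorem 1.* Put $a=n/\sigma^2$. The vector $S=au$ has law $\mathcal N(a\theta,aI_d)$. To prove uniformity, it suffices to treat an arbitrary sequence of parameters. After passing to a subsequence, either $a\to0$ or $a\ge a_0$ for some constant $a_0>0$.

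**Part (a).** If $a\ge a_0$, then $\Psi(a,\varepsilon)\ge\Psi(a,\bar\varepsilon)$ is bounded away from zero. So $\Gamma_n\to\infty$ and there is nothing to prove. Assume $a\to0$.

Draw $\theta$ uniformly from $\{\pm1\}^d$, and condition on the training data and the learner's randomness. The classifier is now fixed. The signs $\theta(j)$ are independent with means $m(j)=\tanh S(j)$. Thus the posterior mean of $\operatorname{err}_\theta(\hat f)$ is the robust error of $\hat f$ when

$$x\mid y\sim\bigotimes_jP_{ym(j)}.$$

We construct an attack on this distribution. Let $\xi_j$ be i.i.d. standard normal, and let $q_j(s)$ be the $\Phi(\xi_j)$-quantile of $P_s$. With $\varphi_\sigma$ the density of $\mathcal N(0,\sigma^2)$, implicit differentiation gives

$$q_j'(s)=\frac{\frac12\int_{-1}^1\varphi_\sigma(q_j-r)\,dr}{\frac{1+s}2\varphi_\sigma(q_j-1)+\frac{1-s}2\varphi_\sigma(q_j+1)} .$$

The numerator and denominator are both averages of $\varphi_\sigma(q_j-r)$ over $r\in[-1,1]$. Hence

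$$0<q_j'\le\exp\big(2(|q_j|+1)/\sigma^2\big).$$

Since $q_j(\pm1)=\sigma\xi_j\pm1$, we also have $|q_j|\le\sigma|\xi_j|+1$. With probability at least $1-2/d$, all $|\xi_j|\le2\sqrt{\log d}$. On this event, (2) shows that every $q_j$ is $e^\delta$-Lipschitz, where $\delta=8(\log d)^{-3/2}$.

Set $\varepsilon'=\varepsilon e^{-\delta}$ and $m'=\operatorname{soft}_{\varepsilon'}(m)$. Couple a test point $x$ with a point $x'$ by

$$x(j)=q_j(ym(j)),\qquad x'(j)=q_j(ym'(j)).$$

On the event above, $\|x-x'\|_\infty\le\varepsilon$. By Lemma 9, the posterior robust error is at least

$$\Pr[\hat f(x')\ne y]-2/d\ \ge\ \Phi(-\|m'\|_2/\sigma)-o(1).$$

The function $s\mapsto\Phi(-\sqrt s)$ is convex. Averaging over the training data therefore gives the lower bound $\Phi(-\Gamma')-o(1)$, where $\Gamma'^2=d\,\Psi(a,\varepsilon')/\sigma^2\ge\Gamma_n^2$.

It remains to compare $\Gamma'$ with $\Gamma_n$. Put $z=\lambda/\sqrt a$ and $z'=\operatorname{artanh}(\varepsilon')/\sqrt a$. Since $\varepsilon\le\bar\varepsilon$, we have $0\le z-z'=O(\delta z)$.

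- Suppose $z\le3\sqrt{\log d}$. Since $Q_2'=-2Q_1$, (4) shows that replacing $z$ by $z'$ changes $\log Q_2(z\pm\sqrt a)$ by $O(\delta\log d)=o(1)$. By (6) and Lemma 7(d), $\Gamma'=(1+o(1))\Gamma_n$.
- Suppose $z>3\sqrt{\log d}$. Then eventually $\Gamma'^2\le2d\,Q_2(2\sqrt{\log d})$, which tends to zero.

In both cases $\Phi(-\Gamma')=\Phi(-\Gamma_n)+o(1)$.

**Part (b).** By (1), the classifier is $w=\operatorname{soft}_\lambda(S)$. When $w\ne0$,

$$\operatorname{err}_\theta(w)=\Phi\Big(-\frac\Delta{\sigma\|w\|_2}\Big),\qquad\Delta=\langle w,\theta\rangle-\varepsilon\|w\|_1.\tag{10}$$

Define

$$\bar M=\mathbb E\Delta,\qquad\bar V=\mathbb E\|w\|_2^2,\qquad\tilde\Gamma^2=\frac{dM(1)^2}{\sigma^2V(1)}.$$

Sum Lemma 8 over $r=\theta(j)$. The terms involving $\beta$ cancel because $\|\theta\|_2^2=d$, which leaves $2\bar M\ge dM(1)+c\bar V$. In particular,

$$\bar M\ge\tfrac12dM(1),\qquad\bar V\le2\bar M/c,\qquad\bar M\ge\sigma\tilde\Gamma\sqrt{\bar V}.\tag{11}$$

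The last bound uses the arithmetic–geometric mean inequality. The Gaussian Poincaré inequality gives

$$\operatorname{Var}\Delta\le2a\sum_j(\theta(j)^2+1)\,p(\theta(j)),\qquad\operatorname{Var}\|w\|_2\le a.\tag{12}$$

*Case $a\ge a_0$.* The ratios $M(1)/a$ and $V(1)/a^2$ are positive and continuous in $(a,\varepsilon)$. As $a\to\infty$, they converge to $1-\varepsilon$ and $1$, uniformly in $\varepsilon\le\bar\varepsilon$. So both are bounded above and below by positive constants, and $\tilde\Gamma\to\infty$.

By (11) and (12), $\operatorname{Var}\Delta\le4ad=o(\bar M^2)$. Markov's inequality gives $\|w\|_2=O_P(\sqrt{\bar V})$. Thus $\Delta/(\sigma\|w\|_2)\to\infty$ in probability, and the expected error tends to zero.

*Case $a\to0$.* By Lemma 7(d), $c$ is bounded away from zero, $\tilde\Gamma=(1+o(1))\Gamma_n$, and $dV(1)\ge\gamma^2\sigma^2$. Since $V(1)\le2Q_2(z-1)$, the last bound forces $z=O(\sqrt{\log d})$. Together with (11), it also gives $\bar M=\Omega(\sigma^2)$.

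Because $\varepsilon\le\lambda=z\sqrt a$, Lemma 7(a) bounds both $ap(r)$ and $\varepsilon\mathbb E|W|$ by $C(1+z)^2V(r)$. Now apply Lemma 7(b) in (12), using $r\,\mathbb EW=M(r)+\varepsilon\mathbb E|W|$. We obtain

$$\operatorname{Var}\Delta\le C(1+z)^4(\bar M+\bar V)=O(\bar M\log^2d)=o(\bar M^2).$$

Hence $\Delta=(1+o_P(1))\bar M$. Moreover, (11) and (12) give

$$\|w\|_2\le\frac{\bar M}{\sigma\tilde\Gamma}+O_P(1),\qquad\frac{\bar M}{\sigma\tilde\Gamma}\ge\tfrac12\sqrt{dV(1)}\to\infty .$$

Therefore $\Delta/(\sigma\|w\|_2)\ge(1-o_P(1))\Gamma_n$, and (10) proves part (b).

**Part (c).** Part (a) is the lower bound. Along subsequences where $\Gamma_n$ is bounded away from zero, part (b) is the matching upper bound. Along subsequences where $\Gamma_n\to0$, a constant classifier has error $1/2=\Phi(-\Gamma_n)+o(1)$. ∎

## Appendix B. Proof of Corollary 2

Extend $\Gamma_n$ to real $n>0$. It is nondecreasing in $n$. Indeed, $\Psi(a,\varepsilon)$ is the expectation of a convex function of the posterior mean of a uniform sign observed in $\mathcal N(0,1/a)$ noise, so conditional Jensen applies. Let $\gamma=\Phi^{-1}(1-\eta)$ and $z=\lambda\sigma/\sqrt n$.

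Suppose $K\to\infty$, so that $L=\log K+O(1)\to\infty$. If $z\to\infty$, then $a=\lambda^2/z^2\to0$ and

$$Q_2(z\mp\sqrt a)\sim2e^{\pm\lambda}\varphi(z)/z^3.$$

By (6), Lemma 7(d) and $\cosh\lambda=(1-\varepsilon^2)^{-1/2}$,

$$\Gamma_n^2\sim\frac{4d\lambda^2(1-\varepsilon^2)^{3/2}}{\sigma^2}\cdot\frac{\varphi(z)}{z^5}=\gamma^2e^{L-z^2/2}z^{-5}.$$

For fixed $h\in\mathbb R$, let $n_h=\sigma^2\lambda^2/(2L-5\log(2L)+h)$. The display gives $\Gamma_{n_h}^2\to\gamma^2e^{-h/2}$. By monotonicity and Theorem 1(c), for every $h>0$ we eventually have

$$\lceil n_h\rceil\le n^*\le\lceil n_{-h}\rceil.$$

This proves (b). It also proves (a) in this case, since $\sigma^4/d=\varepsilon^2\sigma^2/K$.

Suppose instead that $K$ is bounded, and take $n=\nu\sigma^4/d$ with $\nu$ fixed. Then $a\to0$ and $z^2=O(K/\nu)$, so

$$\Gamma_n^2\sim2(1-\varepsilon^2)^2\,\nu\, Q_2(z).$$

This is eventually below $\gamma^2/2$ for small $\nu$ and above $2\gamma^2$ for large $\nu$. Hence $n^*=\Theta(1+\sigma^4/d)$, which agrees with (a).

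Every sequence of parameters has a subsequence of one of these two kinds. So the constants in (a) can be chosen uniformly. ∎

## Appendix C. Proof of Theorem 3

By symmetry, take $\theta=(1,\dots,1)$. We use the notation of Appendix A with $a=n/\sigma^2$, $r=1$ and $\ell=at$. The vector $w=\operatorname{soft}_\ell(S)$ has i.i.d. coordinates distributed as $W$. We need two observations.

First, if $w$ has $N$ nonzero coordinates, then $|\Delta|\le2\sqrt N\|w\|_2$. Since $\mathbb EN=dp$, (10) gives

$$dp=o(\sigma^2)\quad\Longrightarrow\quad\mathbb E\operatorname{err}_\theta(w_n^t)\to1/2.\tag{13}$$

Second, Lemma 7(a) gives $\operatorname{Var}\Delta\le4dV(1)\le Cd(\mathbb E|W|)^2/p$. So if $dp\to\infty$, then

$$\Delta=dM(1)+o_P(d\,\mathbb E|W|),\qquad\|w\|_2=O_P\big(\sqrt{d/p}\;\mathbb E|W|\big).\tag{14}$$

**Part (a).** Here $a\to0$ and $\ell\le(1-\alpha)\lambda$. By (7), the bound $\tanh|S|\le\tanh\ell+|W|$, and Lemma 7(c),

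$$M(1)\le(\tanh\ell-\varepsilon+C\sqrt a)\,\mathbb E|W|\le-c_1\mathbb E|W|$$

for a constant $c_1>0$. Along subsequences with $dp\to\infty$, (14) gives $\Delta<0$ with probability tending to one, and (10) applies. Along subsequences with $dp$ bounded, (13) applies.

**Part (b).** Here $\ell\ge(1+\alpha)\lambda$, so (7) gives $M(1)\ge c_2\mathbb E|W|$ for a constant $c_2>0$. Also $z^2=at^2\le2(1-\alpha)\Lambda$, so

$$dp/\sigma^2\ge e^\Lambda Q_0(z)\to\infty.$$

By (14), $\Delta/(\sigma\|w\|_2)\to\infty$ in probability.

**Part (c).** We have

$$p\le2Q_0(\sqrt a(t-1))\le e^{-a(t-1)^2/2}\le e^{-(1+\alpha-o(1))\Lambda}.$$

Thus $dp=o(\sigma^2)$, and (13) applies. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 5

We use three classical facts. For the first two, let $T$ be a sum of independent variables, each within $b$ of its mean, with $\operatorname{Var}T=v>0$. Let $Y$ be normal with the same mean and variance, and let $F_T,F_Y$ be the distribution functions.

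- The Berry–Esseen theorem gives $\sup|F_T-F_Y|\le Cb/\sqrt v$.
- The mean central limit theorem gives $\int|F_T-F_Y|\le Cb$ (see Goldstein, 2010).
- A sum of $k$ independent fair signs, with weights of magnitude at least $b$, lies in a given interval of length $b$ with probability at most $C/\sqrt k$ (Erdős, 1945).

**Lemma 10.** *Let $\xi(1),\dots,\xi(d)$ be independent signs with means $\mu(j)\in[-\tau,\tau]$. Let $\varepsilon\in[0,1)$ and $\gamma=\|\operatorname{soft}_\varepsilon(\mu)\|_2$. Then*
$$\Big|\inf_{w\ne0}\Pr\big[\langle w,\xi\rangle\le\varepsilon\|w\|_1\big]-\Phi(-\gamma)\Big|\le C\sqrt\tau .$$

*Proof.* We may assume $\tau\le1/2$.

*Upper bound.* If $\gamma\le\sqrt\tau$, take $w=\pm e_1$ with the sign of $\mu(1)$, breaking a tie at random. Its error is at most $1/2\le\Phi(-\gamma)+\sqrt\tau$.

Otherwise take $w=\operatorname{soft}_\varepsilon(\mu)$. The variable $\langle w,\xi\rangle-\varepsilon\|w\|_1$ has mean $\gamma^2$ and variance in $[(1-\tau^2)\gamma^2,\gamma^2]$. By Berry–Esseen, the error is at most

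$$\Phi(-\gamma)+C\tau/\gamma\le\Phi(-\gamma)+C\sqrt\tau.$$

*Lower bound.* Fix $w$, order the coordinates by decreasing $|w(j)|$, and let $k=\min\{d,\lceil1/\tau\rceil\}$. Replace the first $k$ signs by fair signs. By Pinsker's inequality, this changes any probability by at most $\tau\sqrt k\le C\sqrt\tau$.

Let $H$ be the resulting symmetric sum over $j\le k$. Put $T=\sum_{j>k}w(j)\xi(j)$ and $s=\varepsilon\|w\|_1$. If $T$ is identically zero, then $\Pr[H\le s]\ge1/2$ and we are done. Otherwise $b=|w(k)|>0$ and $v=\operatorname{Var}T>0$.

Let $Y$ be a normal variable independent of $H$, with the mean and variance of $T$. Let $g$ equal one on $(-\infty,s-b]$, equal zero on $[s,\infty)$, and be linear in between. By Erdős's bound, $x\mapsto\mathbb Eg(H+x)$ is Lipschitz with constant $C/(b\sqrt k)$. The mean central limit theorem, followed by Erdős's bound again, yields

$$\Pr[H+T\le s]\ge\mathbb Eg(H+T)\ge\mathbb Eg(H+Y)-\frac C{\sqrt k}\ge\Pr[H+Y\le s]-C\sqrt\tau .$$

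By Cauchy–Schwarz,

$$\mathbb ET-s\le\sum_{j>k}|w(j)|\,(|\mu(j)|-\varepsilon)_+\le\gamma'\sqrt v,\qquad\gamma'=\frac\gamma{\sqrt{1-\tau^2}}.$$

Thus $\Pr[H+Y\le s]\ge\mathbb E\,\Phi(-\gamma'-H/\sqrt v)$.

For $x,h\ge0$, the second difference $2\Phi(x)-\Phi(x+h)-\Phi(x-h)$ is nonnegative. Indeed, it vanishes at $h=0$ and its derivative in $h$ is $\varphi(x-h)-\varphi(x+h)\ge0$. Since $H$ is symmetric, we conclude that

$$\mathbb E\,\Phi(-\gamma'-H/\sqrt v)\ge\Phi(-\gamma')\ge\Phi(-\gamma)-C\tau^2.\qquad∎$$

*Proof of Theorem 4.* Draw $\theta$ uniformly from the cube. Put $\kappa=\operatorname{artanh}\tau$ and $S=\kappa\sum_iy_ix_i$. Given the training data, the test signs $yx(j)$ are independent with means $\mu(j)=\tau\tanh S(j)$. Let $\hat\gamma=\|\operatorname{soft}_\varepsilon(\mu)\|_2$.

By Lemma 10, every linear learner has Bayes risk at least $\mathbb E\Phi(-\hat\gamma)-C\sqrt\tau$. The rule from the upper bound of that lemma has Bayes risk at most $\mathbb E\Phi(-\hat\gamma)+C\sqrt\tau$. This rule commutes with coordinate sign changes, so its risk is the same for every $\theta$. Hence

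$$|R_n^{\rm lin}-\mathbb E\Phi(-\hat\gamma)|\le C\sqrt\tau.$$

Write $\Gamma=\Gamma_n^{\rm Ber}$. The variable $\hat\gamma^2$ is a sum of independent terms in $[0,\tau^2]$ with total mean $\Gamma^2$, so its variance is at most $\tau^2\Gamma^2$. If $\Gamma=0$, then $\hat\gamma=0$. Otherwise

$$\mathbb E|\hat\gamma-\Gamma|\le\mathbb E|\hat\gamma^2-\Gamma^2|/\Gamma\le\tau.$$

Since $\Phi$ is Lipschitz, the theorem follows. ∎

*Proof of Corollary 5.* Let $\Lambda=\log(d\tau^2)$ and $n=\lceil\nu/(\tau^2\Lambda)\rceil$ for a fixed $\nu>0$. Put $S=\kappa\sum_{i\le n}B_i$. Then $n\tau^2\to0$ and $\kappa\sim\tau$. For fixed $\ell>0$, the number $x=\ell/(\kappa\sqrt n)$ satisfies $x^2\sim\ell^2\Lambda/\nu$, $x\to\infty$ and $x=o(\sqrt n)$.

Hoeffding's inequality gives $\Pr[|S|>\ell]\le e^{-(1+o(1))x^2/2}$.

For the reverse bound, the law of $(B_i)_{i\le n}$ has density $(1-\tau^2)^{n/2}e^S$ with respect to fair signs. This density is at least $1-o(1)$ on $\{S>\ell\}$. By the moderate deviation theorem, a sum of $n$ fair signs exceeds $x\sqrt n$ with probability $e^{-(1+o(1))x^2/2}$ in this range of $x$. Hence

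$$\Pr[|S|>\ell]=\exp\Big(-(1+o(1))\frac{\ell^2\Lambda}{2\nu}\Big).$$

For every $\ell>\operatorname{artanh}\rho$,

$$e^\Lambda(\tanh\ell-\rho)^2\Pr[|S|>\ell]\le(\Gamma_n^{\rm Ber})^2\le e^\Lambda\Pr[|S|>\operatorname{artanh}\rho].$$

So $\Gamma_n^{\rm Ber}\to0$ if $2\nu<\operatorname{artanh}^2\rho$, and $\Gamma_n^{\rm Ber}\to\infty$ if $2\nu>\operatorname{artanh}^2\rho$. The claim follows from Theorem 4, since $R_n^{\rm lin}$ is nonincreasing in $n$. ∎

## Appendix E. Proof of Corollary 6

Removing labels cannot lower the minimax error, so only the upper bound needs proof.

We use the following result of Abbe et al. (2022). Let $x_i=y_i\mu+z_i$ for $i\le n$, with independent uniform signs $y_i$ and independent $z_i\sim\mathcal N(0,I_d)$. Suppose that $n\to\infty$ and

$$\frac1{\log n}\cdot\frac{\|\mu\|_2^4}{\|\mu\|_2^2+d/n}\to\infty.$$

Form the Gram matrix of the $x_i$ and set its diagonal to zero. Then the signs of its leading eigenvector equal $\pm(y_1,\dots,y_n)$ with probability tending to one.

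Fix $h>0$ and take $n=\lceil n_{-h}\rceil$ from Appendix B. Then $n=\Theta(\sigma^2/\Lambda)\to\infty$. With $\mu=\theta/\sigma$,

$$\frac{\|\mu\|_2^4}{\|\mu\|_2^2+d/n}=\frac{dn}{\sigma^2(n+\sigma^2)}=\Theta\Big(\frac{d/\sigma^2}{\log(d/\sigma^2)}\Big).$$

This is much larger than $\log n$, because $d/\sigma^2\ge(\log d)^2$ and $\log n=O(\log d)$.

Thus all labels are recovered up to a common sign with probability $1-o(1)$. By rotation invariance, this probability does not depend on $\theta$. The one given label fixes the sign.

Now run the learner of Theorem 1(b) on the recovered labels. Its worst-case expected error is at most $\Phi(-\Gamma_n)+o(1)$, which is eventually below $\eta$. Since $h>0$ was arbitrary, (3) follows. ∎
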